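# Short Proofs of the Freund–Vera Bounds Relating Geometry and Complexity in the Separation Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task

$$\text{find a point of } S,$$

where the convex set $S\subset\mathbb R^n$ is accessible only through a separation oracle. Suppose that the part of $S$ within distance $R$ of a reference point contains a ball of radius $r$. Freund and Vera bounded the number of oracle calls in terms of $R/r$, $R$ and $1/r$, for an ellipsoid method that knows neither $R$ nor $r$. They also proved, for deterministic algorithms, a lower bound in each of these three quantities. We give short proofs of all four bounds.

For the upper bound, Hadamard's inequality and one triangular determinant replace the estimate of the volume of a cone. This also removes a term $(n+1)\ln n$ from the bound, with no change to the algorithm. For the lower bounds, one count of binary words replaces three resisting-oracle constructions. Apart from Hadamard's inequality, the only result quoted in these proofs is the classical volume decrease in one ellipsoid step.

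## 1 Introduction, Motivation, and Discussion

Let $S\subset\mathbb R^n$ be a convex set, which need not be closed or bounded. This paper is about the problem

$$\text{find } x\in S. \tag{1}$$

Our only access to $S$ is a *separation oracle*. When queried at $\hat x$, the oracle either confirms that $\hat x\in S$ or returns a pair $(h,\alpha)$, with $h\neq0$, such that

$$h^T\hat x\le\alpha<h^Tx\qquad\text{for all }x\in S .$$

Algorithms are deterministic and use exact real arithmetic. Their cost is the number of oracle calls.

Following Freund and Vera [6], we describe the geometry of $S$ relative to a given point $\bar x$ by numbers $R\ge r>0$ such that

$$B(y,r)\subset S\cap B(\bar x,R)\quad\text{for some } y. \tag{2}$$

The main result of [6] is that the cost of (1) is governed by the aspect ratio $R/r$ together with $R$ and $1/r$. It consists of one upper bound and three lower bounds, and we reprove all four.

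### 1.1 Discussion of Main Results

The upper bound [6, Theorem 2.2] concerns the *extended ellipsoid method*, whose only inputs are $\bar x$ and the oracle. Whenever (2) holds, this method solves (1) within

$$\left\lceil 2(n+1)\left(\frac12\ln n+1.16+n\ln\left(\frac1r+\frac Rr\right)+\ln(1+R)\right)\right\rceil \tag{3}$$

iterations. The method searches a cone $W\subset\mathbb R^{n+1}$ built from $S$, and the proof in [6] estimates the fraction of the unit ball that $W$ occupies. It inscribes a truncated cone, integrates its cross-sections, and writes the volumes of balls in dimensions $n$ and $n+1$ using the gamma function. It then applies an inequality for ratios of gamma values and estimates the resulting constant.

Our observation is that the volume of this part of $W$ is never needed. The analysis only requires that every *ellipsoid containing it* be large, and $n+1$ explicit chords certify this. Theorem 2.2 obtains in this way, for the same algorithm, the bound

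$$\left\lceil 2(n+1)\left(\ln 2+n\ln\frac{\sqrt{1+R^2}}{r}+\ln\sqrt{1+R^2}\right)\right\rceil . \tag{4}$$

Since $\ln 2<1.16$ and $\sqrt{1+R^2}\le1+R$, the bound (4) never exceeds (3).

The lower bounds [6, Theorems 3.1–3.3] are

$$\left\lfloor\log_2\frac Rr-1\right\rfloor,\qquad \lfloor\log_2\log_2(R+1)\rfloor,\qquad \left\lfloor\log_2\log_2\frac1{4r}\right\rfloor . \tag{5}$$

Each is a worst-case bound over a family of sets that we recall in Section 3. The second assumes $R\ge1$, the third assumes $r<1/4$, and both hold with aspect ratio at most $4$. In [6], each bound has its own adaptive adversary, followed by a check that a suitable set is consistent with the adversary's answers.

We instead fix the instances in advance, as disjoint balls centered on a line. Finding a point in an unknown one of $m$ such balls takes at least $\lfloor\log_2m\rfloor$ calls in the worst case. Equally spaced balls give the first bound in (5). Geometrically growing balls give a single scale-invariant bound that contains the other two.

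The closest earlier work is [6], which contains the only previous proofs of (3) and (5) that we know. The algorithm, the cone $W$ and the scaling by $\sqrt{1+R^2}$ are taken from there. That paper builds on [5], and credits C. Roos with constructions in its volume estimate and A. Nemirovsky with ideas behind its exponential-scale adversary. Our geometrically growing balls are a static form of that adversary. Homogenization is also used for linear programming by Todd [10] and by Dadush, Végh and Zambelli [3].

The two tools that we bring to the problem are classical. Bounding the determinant of vectors in an ellipsoid by Hadamard's inequality is familiar from work on largest subdeterminants; see Khachiyan [8] and Di Summa et al. [4, proof of Lemma 3]. The counting argument is the decision-tree bound for searching an ordered table [9, Section 6.2.1]. For related lower-bound arguments in convex optimization, see [1, 2]. Our contribution is to show that these tools can replace the volume estimate and the adversaries of [6].

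Section 2 proves the upper bound and Section 3 proves the lower bounds. Section 4 comments on sharpness and scope, and is not needed for the proofs.

**Notation.** Norms are Euclidean. We write $B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$, $B^d$ for the unit ball of $\mathbb R^d$, and $e^1,\dots,e^n$ for the coordinate vectors of $\mathbb R^n$. An ellipsoid is a set $c+LB^d$ with $L$ nonsingular. Its volume is $|\det L|$ times that of $B^d$. The algorithm and all of the statements commute with translations, so from now on we take $\bar x=0$.

## 2 Upper Bounds on Complexity of (1) via Hadamard's Inequality

We start with the textbook fact that underlies the ellipsoid method, and on which [6] also relies.

**Theorem 2.1 (One ellipsoid step; see [7, Section 3.1]).** *Let $E=c+LB^d$ be an ellipsoid with $d\ge2$, and let $g\ne0$. The ellipsoid $E'=c'+L'B^d$ of least volume containing $\{z\in E: g^Tz\ge g^Tc\}$ satisfies*

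$$\frac{|\det L'|}{|\det L|}=\frac d{d+1}\left(\frac{d^2}{d^2-1}\right)^{(d-1)/2}<e^{-1/(2d)} .$$

The method of [6] applies this step, with $d=n+1$, to the cone

$$W:=\{(\theta x,\theta): x\in S,\ \theta>0\}.$$

With its cuts written out, it reads as follows.

> **Extended Ellipsoid Method (Freund and Vera)**
>
> (a) Query the point $0$. If $0\in S$, return it. Otherwise set $E_0:=B^{n+1}$.
>
> (b) In iteration $k=0,1,2,\dots$, let $(\hat w,\hat\theta)$ be the center of $E_k$.
>
> - If $\hat\theta\le0$, set $g:=(0,1)$.
> - If $\hat\theta>0$, query $\hat x:=\hat w/\hat\theta$. If $\hat x\in S$, return it. Otherwise take $h$ from the oracle's answer and set $g:=(h,-h^T\hat x)$.
>
> Obtain $E_{k+1}$ from $E_k$ and $g$ as in Theorem 2.1.

No cut removes a point $z=(\theta x,\theta)$ of $W$. In the first case $g^Tz=\theta>0\ge g^T(\hat w,\hat\theta)$, and in the second case $g^Tz=\theta h^T(x-\hat x)>0=g^T(\hat w,\hat\theta)$. Hence every $E_k$ contains $W\cap B^{n+1}$. The next lemma shows that such an ellipsoid cannot be small.

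**Lemma 2.1.** *Assume (2), and let $\delta:=\sqrt{1+R^2}$. If the ellipsoid $E=c+LB^{n+1}$ contains $W\cap B^{n+1}$, then*

$$|\det L|\ \ge\ \frac{r^n}{2\delta^{n+1}} .$$

**Proof:** For $x\in B(y,r)$ and $0<t\le1$, the point $t(x,1)/\delta$ lies in $W\cap B^{n+1}$, and hence in $E$. Since $E$ is closed, it also contains $0$. So $E$ contains both points of each of the $n+1$ pairs

$$\frac{(y+re^i,1)}{\delta},\ \frac{(y-re^i,1)}{\delta}\quad(i=1,\dots,n),\qquad\text{and}\qquad \frac{(y,1)}{\delta},\ 0 .$$

The half-differences of these pairs are the columns of the triangular matrix

$$V=\frac1\delta\begin{pmatrix} rI_n& y/2\\ 0&1/2\end{pmatrix},\qquad \det V=\frac{r^n}{2\delta^{n+1}} .$$

If $p,q\in E$, then $L^{-1}(p-c)$ and $L^{-1}(q-c)$ lie in the unit ball, so $\|L^{-1}(p-q)/2\|\le1$. Thus every column of $L^{-1}V$ has norm at most $1$. By Hadamard's inequality, the absolute value of a determinant is at most the product of the norms of the columns. Therefore $|\det(L^{-1}V)|\le1$, that is, $|\det L|\ge\det V$. ∎

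**Theorem 2.2.** *Let the convex set $S$ be given by a separation oracle, and let $R$ and $r$ be any positive numbers satisfying (2). The extended ellipsoid method solves (1). Its number of iterations and its number of oracle calls are each at most (4), and hence at most (3).*

**Proof:** The bound (4) equals $\lceil T\rceil$, where $T:=2(n+1)\ln(2\delta^{n+1}/r^n)>0$. Suppose that the method constructs $E_k=c_k+L_kB^{n+1}$ with $k\ge1$. Lemma 2.1 and Theorem 2.1 give

$$\frac{r^n}{2\delta^{n+1}}\le|\det L_k|<e^{-k/(2(n+1))},$$

so $k<T$. The iterations are therefore indexed by integers $0\le k<T$, and there are at most $\lceil T\rceil$ of them. The method stops only when it has found a point of $S$.

Each iteration makes at most one oracle call. Iteration $0$ has $\hat\theta=0$ and makes none, which offsets the call in step (a). ∎

## 3 Lower Bounds on Complexity of (1) via Counting

Let $\mathcal M$ be a deterministic algorithm and $\mathcal F$ a family of convex sets. Write $N(\mathcal M,\mathcal F)$ for the supremum of the number of calls made by $\mathcal M$, over all $S\in\mathcal F$ and all separation oracles for $S$. We set it to $\infty$ if $\mathcal M$ fails to solve one of these instances. The algorithm may depend on $\mathcal F$, and may output a point that it has not queried.

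By the *ball on the interval* $[a,b]$ we mean the ball in $\mathbb R^n$ having the segment from $ae^1$ to $be^1$ as a diameter. It has radius $(b-a)/2$ and lies in $B(0,\max\{|a|,|b|\})$. Its points have first coordinate in $[a,b]$.

**Lemma 3.1.** *If $\mathcal F$ contains the balls on $m\ge1$ pairwise disjoint intervals $[a_j,b_j]$, then every deterministic algorithm $\mathcal M$ has $N(\mathcal M,\mathcal F)\ge\lfloor\log_2m\rfloor$.*

**Proof:** Give the $j$th ball an oracle that returns

$$(h,\alpha)=+(e^1,\hat x_1)\ \text{ if }\hat x_1<a_j,\qquad (h,\alpha)=-(e^1,\hat x_1)\ \text{ if }\hat x_1>b_j,$$

and gives any valid answer otherwise. Each displayed answer is determined by the query and a sign.

Suppose that $\mathcal M$ solves each of these $m$ instances with at most $K$ calls. In the run on the $j$th ball, list the queries and then the output. Let $z^j$ be the first point in this list whose first coordinate lies in $[a_j,b_j]$. It exists because the output is such a point.

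The answers received before $z^j$ is produced are all of the displayed kind, so their signs form a word of length at most $K$. Since $\mathcal M$ is deterministic, this word determines $z^j$. The intervals are disjoint, so the $m$ points $z^j$ are distinct, and so are their words. Therefore

$$m\le1+2+\dots+2^K<2^{K+1},$$

which gives $K\ge\lfloor\log_2m\rfloor$. ∎

It remains to choose the intervals. We will use the identity $\lfloor\log_2\lfloor t\rfloor\rfloor=\lfloor\log_2t\rfloor$, valid for $t\ge1$. Let $\mathcal S^{r,R}$ be the family of convex sets that satisfy (2). The following is [6, Theorem 3.1].

**Theorem 3.1.** *For $R\ge r>0$ and every deterministic algorithm $\mathcal M$,*

$$N(\mathcal M,\mathcal S^{r,R})\ge\left\lfloor\log_2\frac Rr-1\right\rfloor .$$

**Proof:** If $R<2r$, the right side is negative. Otherwise let $m:=\lfloor R/(2r)\rfloor$. The intervals

$$[-R+4rj,\ -R+4rj+2r],\qquad j=0,\dots,m-1,$$

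are disjoint, have length $2r$, and lie in $[-R,R]$. The balls on them belong to $\mathcal S^{r,R}$, and Lemma 3.1 applies. ∎

We turn to sets of bounded aspect ratio. Each family below consists of the convex sets that satisfy (2) with some pair $(\bar R,\bar r)$ in place of $(R,r)$, subject to the listed constraints.

| Family | Constraints on $(\bar R,\bar r)$ |
|---|---|
| $\mathcal T^{R,A}$ | $\bar R\le R$ and $\bar R/\bar r\le A$ |
| $\mathcal U^{r,A}$ | $\bar r\ge r$ and $\bar R/\bar r\le A$ |
| $\mathcal V^{r,R}$ | $\bar R\le R$, $\bar r\ge r$ and $\bar R/\bar r\le4$ |

The first two families are those of [6]. When $A\ge4$, both contain the third, so it is enough to treat the third.

**Theorem 3.2.** *For $R\ge4r>0$ and every deterministic algorithm $\mathcal M$,*

$$N(\mathcal M,\mathcal V^{r,R})\ge\left\lfloor\log_2\log_2\left(1+\frac R{4r}\right)\right\rfloor .$$

**Proof:** Let $m:=\lfloor\log_2(1+R/(4r))\rfloor\ge1$, and take the intervals

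$$[b_j/2,\ b_j],\qquad b_j:=4r(2^j-1),\qquad j=1,\dots,m .$$

They are disjoint because $b_{j+1}/2=b_j+2r$. The ball on the $j$th interval has radius $\bar r=b_j/4\ge r$, and lies in $B(0,\bar R)$ for $\bar R=b_j\le R$. It therefore belongs to $\mathcal V^{r,R}$, and Lemma 3.1 applies. ∎

Two choices of parameters now give [6, Theorems 3.2 and 3.3], including the additional properties of the hard instances recorded in [6, Remarks 3.1 and 3.2].

**Corollary 3.1.** *Let $A\ge4$, and let $\mathcal M$ be a deterministic algorithm.*

*(i) If $R\ge1$, then $N(\mathcal M,\mathcal T^{R,A})\ge\lfloor\log_2\log_2(R+1)\rfloor$. This holds even under the further constraint $\bar r\ge1/4$.*

*(ii) If $0<r<1/4$, then $N(\mathcal M,\mathcal U^{r,A})\ge\lfloor\log_2\log_2(1/(4r))\rfloor$. This holds even under the further constraint $\bar R\le1$.*

**Proof:** Apply Theorem 3.2 to $\mathcal V^{1/4,R}\subset\mathcal T^{R,A}$ and to $\mathcal V^{r,1}\subset\mathcal U^{r,A}$. ∎

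**Remark 3.1.** The further constraints carry the quantitative content of the corollary. For $A\ge 4$, the family $\mathcal T^{R,A}$ contains $\mathcal V^{r,R}$ for arbitrarily small $r$, and $\mathcal U^{r,A}$ contains it for arbitrarily large $R$. By Theorem 3.2, the worst-case cost over either unconstrained family is infinite.

## 4 Discussion and Further Questions

### 4.1 On the Double Logarithm

Freund and Vera ask whether the double logarithms in (5) can be replaced by single ones, and note that the gap is already present for $n=1$ [6, Section 4.1]. For $n=1$ and the family $\mathcal V^{r,R}$, with $R\ge 4r$ and both numbers known to the algorithm, they cannot.

To see this, query $0$. If $0\notin S$, the answer shows on which side of $0$ the set lies, say the positive side. Then $S$ contains an interval $[b-2\bar r,b]$ with $2\bar r<b\le\bar R\le4\bar r$. Hence $[b/2,b]\subset S$ and $2r\le b\le R$. It follows that $S$ contains one of the points $2^jr$ with $1\le j\le\log_2(R/r)$. Binary search among these points solves (1) with at most $\lfloor\log_2\log_2(R/r)\rfloor+2$ calls in total.

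We do not determine how the cost over $\mathcal V^{r,R}$ grows with $n$.

### 4.2 On Volumes and Other Algorithms

Our proof bypasses the volume estimate [6, Lemma 2.1] and does not reprove it. The term $\frac12\ln n$ is in fact necessary in that estimate. Take $r=1/n$, $R=3r$ and $S=B(2re^1,r)$, and let $v_d$ be the volume of $B^d$. The set $W\cap B^{n+1}$ lies in the cone of height $1$ over $S$, so

$$\frac{\operatorname{vol}(B^{n+1})}{\operatorname{vol}(W\cap B^{n+1})}\ \ge\ \frac{(n+1)v_{n+1}}{v_nr^n}\ \sim\ \sqrt{2\pi n}\,\frac{\delta^{n+1}}{r^n}\qquad(n\to\infty).$$

Thus no sharper estimate of this volume ratio could supply the factor $2\delta^{n+1}/r^n$ of Lemma 2.1. The gain comes from the enclosing sets being ellipsoids. For methods that maintain other enclosing sets, such as the method of centers of gravity, the volume estimate of [6] remains the appropriate tool.

Lemma 3.1 depends on the freedom to choose an oracle that reveals only a sign. It does not address the question, also raised in [6], of lower bounds when $S$ is described by a self-concordant barrier.
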